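# A Hebbian normal form for the thermodynamics of complex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose $V$ nodes carry independent random patterns, with couplings produced by an arbitrary rule acting on pairs of patterns. We determine when two rules have the same thermodynamics at the fine scale where frustration contributes. The criterion is a cut-norm condition, necessary and sufficient, which holds at every temperature and dilution and needs no spectral assumption. For dense graphs, link probabilities within $o(V^{-1/2})$ in cut norm give maximum cuts within $o(V^{3/2})$. We deduce that every rule with diverging connectivity is equivalent to a Hebbian rule with barely more than linearly many patterns, plus Gaussian noise. We also obtain the Parisi value for random induced subgraphs of pseudorandom graphs, and find exactly when a Hebbian graph behaves as an Erdős–Rényi one.

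---

Many networks are built from the properties of their nodes: each node carries a hidden pattern of attributes, and a rule turns each pair of patterns into a coupling [2]. Agliari and Barra [1] took the rule to be Hebb's and studied the statistical mechanics of the resulting graphs. They also remarked that a small change of rule can reshape the graph completely. This raises two questions. Which features of a rule does thermodynamics see, and how special is the Hebbian choice?

For dense graphs at leading order, free energies are governed by the cut norm [3]. Bounds on random submatrices sharpen this comparison up to an error of order $V^{3/2}$ [4]. That error is as large as the whole spin-glass energy.

At the spin-glass scale, universality is known for independent couplings [5,6], for optimization problems with independent rows having Gaussian projections [7], and for certain deterministic matrices at high temperature [8]. High-dimensional geometric graphs can be coupled directly to Erdős–Rényi (ER) graphs [9]. Sompolinsky argued that a nonlinear synaptic rule acts as Hebb's rule plus static noise [10], and the spectra of inner-product kernels behave accordingly [11]. For sparse graphs, the cut norm is known to control the giant component [12].

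In the first part of this work we state a criterion that covers arbitrary patterns and rules, and derive from it the Hebbian normal form and its applications. The couplings may be strongly dependent: the whole matrix can be a function of about $\log_2V$ bits per node.

In the second part we prove the criterion by interpolating one node at a time. The proof rests on a comparison of cavity fields that is uniform over configurations, and on a hierarchy of auxiliary order parameters that controls fields as large as $\sqrt V$.

***Modelization.*** Let $\Omega$ be a finite set with a probability $P$ of full support; binary strings of length $L$ are the main example. The nodes receive independent patterns $\xi_i\sim P$, and the pairs receive independent uniform variables $U_{ij}=U_{ji}$.

A *kernel* is a function $Y=Y(\xi_1,\xi_2,U_{12})$ symmetric in the patterns. It defines a matrix $(Y_{ij})$ with zero diagonal. We write $\bar Y$ for its average over $U_{12}$, and set
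$$
\|Y\|_\square=\sup_{|f|,|f'|\le1}\big|\mathbb E[Yf(\xi_1)f'(\xi_2)]\big|,\qquad
\|Y\|_{\rm op}=\sup_{\|f\|_2,\|f'\|_2\le1}\big|\mathbb E[Yf(\xi_1)f'(\xi_2)]\big|.
$$
Complex $f,f'$ are allowed, which affects only constants. By Cauchy–Schwarz, $\|Y\|_{\rm op}\le\max_x\mathbb E[\,|Y|\mid\xi_1=x]$.

A *rule* is a real kernel $J$ such that, for a constant $K\ge1$,
$$
\mathbb E[J^2\mid\xi_1]\le K/V,\qquad \mathbb E[J^2;|J|>K]=o(1/V). \tag{1}
$$
Otherwise $\Omega$, $P$ and $J$ may depend on $V$ in any way. The Sherrington–Kirkpatrick (SK) rule is $J_{ij}=g_{ij}/\sqrt V$, with independent standard Gaussians $g_{ij}$.

Let $\mathcal T$ be the set of real $C^3$ functions that vanish at $0$ and whose first three derivatives are bounded. A *spin system* consists of:

- a fixed finite set $S$;
- fixed interactions $\Phi(\cdot,s,s')=\Phi(\cdot,s',s)\in\mathcal T$;
- fields $b:\Omega\times S\to[-\infty,\infty)$, which may depend on $V$, with $\max_s b(x,s)$ finite for each $x$.

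Its free energy is
$$
A(J)=\frac1V\log\sum_{\sigma\in S^V}e^{-H(\sigma)},\qquad
-H(\sigma)=\sum_{i<j}\Phi(J_{ij},\sigma_i,\sigma_j)+\sum_i b(\xi_i,\sigma_i).
$$
Two rules on the same patterns are *equivalent* if $\mathbb E|A(J)-A(J')|\to0$ for every spin system. Even without fields, $A(J)$ may diverge like $\sqrt V$ and need not self-average.

**Theorem 1.** *Two rules $J,J'$ are equivalent if and only if*
$$
V\,\|\varphi(J)-\varphi(J')\|_\square\to0\qquad\text{for every }\varphi\in\mathcal T. \tag{2}
$$

To apply this to graphs, take a symmetric $W:\Omega^2\to[0,1]$ and let $a_{ij}=\mathbf 1\{U_{ij}\le W(\xi_i,\xi_j)\}$. Suppose that $V\,\mathbb E W(x,\xi_1)=O(z)$ uniformly in $x$, where the connectivity $z$ is bounded away from zero. Then $J=a/\sqrt z$ is a rule.

**Corollary 1.** *Two such graphs are equivalent if and only if $\|W-W'\|_\square=o(\sqrt z/V)$. In that case their maximum cuts differ by $o(V\sqrt z)$ in $L^1$.*

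Indeed, $\varphi(J)=\varphi(z^{-1/2})\,a$. For cuts, take two spin values and $\Phi(u,s,s')=\beta u\mathbf 1_{s\ne s'}$, and let $\beta\to\infty$ after $V\to\infty$. The connectivity regimes read as follows.

- $z=V$, linearly diverging connectivity: every pair $W,W'$ is covered, and the condition is $\|W-W'\|_\square=o(V^{-1/2})$.
- $1\ll z\ll V$, extreme dilution: the cut distance must be $o(z^{-1/2})$ times the density scale $z/V$.
- $z\asymp1$, finite connectivity: the cut distance must be $o(1/V)$.

We use Grothendieck's theorem in factorization form [13]. If a real square matrix $m$ satisfies $|\sum m_{xx'}f_xf'_{x'}|\le1$ for all $|f|,|f'|\le1$, then some probability vector $p$ satisfies
$$
\Big|\sum m_{xx'}f_xf'_{x'}\Big|\le C\|f\|_{L^2(p)}\|f'\|_{L^2(p)}\quad\text{for all }f,f'. \tag{3}
$$
Two consequences will be needed.

**(G1)** If $Y$ is real and $\|Y\|_\square\le\epsilon/V$, discard the patterns with $p(x)>P(x)/\sqrt\epsilon$. They have total probability at most $\sqrt\epsilon$, and the remaining kernel has operator norm at most $C\sqrt\epsilon/V$.

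**(G2)** For $\kappa:\Omega^2\to\mathbb C$, let $\|\kappa\|_*$ be the infimum of $\max\|f\|\cdot\max\|f'\|$ over Hilbert-space representations $\kappa(x,x')=\langle f(x),f'(x')\rangle$. This norm dominates the supremum norm and is submultiplicative under pointwise products. Expanding in coordinates gives
$$
|\mathbb E[Y\kappa]|\le\|\kappa\|_*\|Y\|_{\rm op},\qquad \|Y\kappa\|_\square\le C\|\kappa\|_*\|Y\|_\square .
$$

***The Hebbian-like kernel.*** Put $\vartheta(u)=u^4/(1+u^2)$. We say that a rule has *diverging connectivity* if $V\mathbb E\vartheta(J)\to0$. This is Lindeberg's condition, and it holds for graphs when $z\to\infty$.

For every $\eta>0$, the second-order Taylor remainder of $\varphi\in\mathcal T$ is at most $\eta u^2+C_\eta\vartheta(u)$. For two rules with diverging connectivity, (2) therefore follows from
$$
\|J-J'\|_\square+\|J^2-J'^2\|_\square=o(1/V). \tag{4}
$$

**Theorem 2.** *Let $\omega_V\to\infty$ arbitrarily slowly. Every rule with diverging connectivity is equivalent to a rule*
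$$
J'_{ij}=\sum_{\mu\le\omega_VV}\lambda_\mu\,\phi_\mu(\xi_i)\phi_\mu(\xi_j)+\varsigma(\xi_i,\xi_j)\,g_{ij},
$$
*where the $g_{ij}$ are independent standard Gaussians, independent of the patterns.*

The first term is a Hebbian kernel with real attributes $\phi_\mu$. An attribute is imitative if $\lambda_\mu>0$ and repulsive if $\lambda_\mu<0$.

*Proof.* Diagonalize $\bar J=\sum\lambda_\mu\phi_\mu\otimes\phi_\mu$ in $L^2(P)$, and let $R_t$ keep the terms with $V|\lambda_\mu|>t$. By (1), $\sum\lambda_\mu^2\phi_\mu(x)^2\le K/V$ for every $x$. Hence
$$
\sum_{V|\lambda_\mu|>t}\phi_\mu(x)^2\le\frac{KV}{t^2},\quad
\mathbb E[R_t^2\mid\xi_1]\le\frac KV,\quad
\|R_t\|_*\le\frac Kt,\quad
\|J-R_t\|_{\rm op}\le\frac tV. \tag{5}
$$
In particular, $R_t$ has rank at most $KV/t^2$.

Let $t_0=1$ and $t_{k+1}=t_ke^{-K/t_k}$. Choose $n=n(V)\to\infty$ so slowly that $K/t_{2n}^2\le\omega_V$. By orthogonality, some $k\in[n,2n)$ has $\mathbb E(R_{t_{k+1}}-R_{t_k})^2\le K/(nV)$. Set
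$$
R=R_{t_k},\qquad \varsigma^2=\mathbb E[(J-R)^2\mid\xi_1,\xi_2],\qquad J'=R+\varsigma g .
$$
Orthogonality also gives $\mathbb E[J'^2\mid\xi_1]=\mathbb E[J^2\mid\xi_1]$, and (5) gives $\|J-J'\|_\square=o(1/V)$.

Suppose $\mathbb E|\kappa|^2\le K/V$ and $\|\kappa\|_*\le e^{K/t_k}$. Split $J-R$ into $R_{t_{k+1}}-R$ and $J-R_{t_{k+1}}$. Cauchy–Schwarz for the first part and (G2) for the second give
$$
V|\mathbb E[(J-R)\kappa]|\le K/\sqrt n+t_k\to0. \tag{6}
$$
The average of $J^2-J'^2$ at fixed patterns is $2R(\bar J-R)$. Thus (6), with $\kappa=Rf(\xi_1)f'(\xi_2)$, proves (4).

It remains to check that $J'$ has diverging connectivity. Let $\tau(u)=u-\sin u$, so that $u\tau(u)\asymp\vartheta(u)$. Applying (6) to $R$ and to $\sin R$ gives
$$
V\mathbb E[R\tau(R)]=V\mathbb E[J\tau(R)]+o(1).
$$
The right side tends to zero, because $|J\tau(R)|\le C\eta R^2+C|RJ|\mathbf 1_{|J|>\eta}$ for every $\eta$. So $R$ has diverging connectivity. This property passes to sums and differences, hence to $J-R$. Since $\vartheta$ is convex in $u^2$, we have $\mathbb E\vartheta(\varsigma g)\le C\mathbb E\vartheta(J-R)$, and the property passes to $J'$. Theorem 1 now applies. ∎

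A linear number of attributes can be necessary, with any prescribed constant. Consider the parity rule
$$
J_{ij}=(-1)^{\xi_i\cdot\xi_j}/\sqrt V
$$
on $N=2^L$ equally likely strings, with $N=O(V)$. All $N$ singular values of this kernel equal $(NV)^{-1/2}$. If it is equivalent to $R+\varsigma g$, then Theorem 1 and (G1) show that $J-R$ has operator norm $o(1/V)$ after deleting $o(N)$ strings. Hence $R$ has rank at least $(1-o(1))N$.

The high-storage regime $L\propto V$ considered in [1] is thus the scale at which Hebbian kernels become universal.

***Spin-glass properties.*** When the Hebbian part is negligible, only the SK model remains. For instance, (4) and the preceding argument show that the parity rule is equivalent to SK exactly when $L-\log_2V\to\infty$.

For graphs, recall that $V^{-3/2}\max_{\sigma\in\{\pm1\}^V}\sum_{i<j}g_{ij}\sigma_i\sigma_j$ converges to the Parisi constant $P_*\approx0.7632$ [14].

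**Corollary 2.** *In the setting of Corollary 1, let $q\le1$ and $z=Vq\to\infty$. If $\|W-q\|_\square=o(\sqrt{q/V})$, then, in probability,*
$$
\mathrm{MaxCut}=\frac{qV^2}{4}+\frac{P_*}{2}\sqrt{q(1-q)}\;V^{3/2}+o(\sqrt q\,V^{3/2}).
$$

*Proof.* By (4), we may replace $a_{ij}$ with $q+\sqrt{q(1-q)}\,g_{ij}$. The cut defined by $\sigma$ then has weight
$$
\frac q4\Big(V^2-\big(\textstyle\sum_i\sigma_i\big)^2\Big)+\frac{\sqrt{q(1-q)}}2\sum_{i<j}g_{ij}(1-\sigma_i\sigma_j).
$$
By gauge symmetry, the maximizer of the Gaussian term is uniformly distributed up to a global sign. Its squared magnetization is therefore of order $V$, which is negligible. ∎

For example, take any $d$-regular graph on $N$ vertices whose nontrivial eigenvalues are $O(\sqrt d)$, such as a Paley graph. With $q=d/N$, it has $\|W-q\|_{\rm op}=O(\sqrt{q/N})$. Corollary 2 applies to the graph induced on $V=o(N)$ independently sampled vertices, provided $Vq\to\infty$.

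We next consider the graph of [1], with the number of attributes per node held fixed.

**Corollary 3.** *Let the patterns be uniform among strings of length $L$ with $\rho$ ones, and link two nodes when they share an attribute. Suppose the link probability $q$ satisfies $c/V\le q\le1-c$ for a constant $c>0$. This graph is equivalent to the ER graph of density $q$ if and only if $L/V\to\infty$.*

*Proof.* The bounds $1-e^{-\rho^2/L}\le q\le\rho^2/L$ give $q\asymp\rho^2/L$. The kernel $1-W$ is a Kneser graph, with eigenvalues $(-1)^k\binom{L-\rho-k}{\rho-k}/\binom L\rho$ for $0\le k\le\rho$ [15]. Hence
$$
\|W-q\|_{\rm op}=(1-q)\frac{\rho}{L-\rho}\asymp\sqrt{q/L}.
$$
Permutations of the attributes act transitively on $\Omega$. As in [16], averaging $p$ in (3) over them shows that the cut and operator norms are comparable. Now apply Corollary 1. ∎

The ER description is therefore inexact at every fixed load $L/V$, and becomes exact once the load diverges. For $z\to\infty$ this concerns a finer scale than the mean-field analysis of [1]. By comparison, dense random intersection graphs become indistinguishable from ER graphs only around $L=V^3$ [17].

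***Thermodynamics.*** We now prove Theorem 1.

For necessity, fix $\varphi\in\mathcal T$ and choose $f,f':\Omega\to\{\pm1\}$ attaining the cut norm in (2) up to a constant factor. Take $S=\{\pm1\}^2$ and $\Phi(u,s,s')=\varphi(u)(s_1s_2'+s_2s_1')$. Let $b(x,s)$ be $0$ at $s=(f(x),f'(x))$ and $-\infty$ elsewhere. Then
$$
\mathbb E[A(J)-A(J')]=(V-1)\,\mathbb E[(\varphi(J)-\varphi(J'))f(\xi_1)f'(\xi_2)],
$$
which gives (2). Note that this direction uses pattern-dependent fields.

Sufficiency requires three lemmas. The first combines the perceptron convergence argument with sample compression [18].

**Lemma 1.** *Let $v_j$ be at most $V$ independent random vectors in a Euclidean space, with $\|v_j\|^2\le V$ and $\mathbb E\langle f,v_j\rangle^2\le\|f\|^2$ for all $f$. Then*
$$
\mathbb E\sup_{\|f\|\le1}\sum_j|\langle f,v_j\rangle|^{3/2}\le CV .
$$

*Proof.* For $2\le u\le\sqrt V$, let $N(u)$ be the largest size of a set $I=\{j:|\langle f,v_j\rangle|\ge u\}$ with $\|f\|\le1$.

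Given a nonempty such set, choose signs so that $w_j=\pm v_j$ satisfies $\langle f,w_j\rangle\ge u$ on $I$. Start from $y=0$, and add $w_j$ to $y$ whenever some $j\in I$ has $\langle y,w_j\rangle<V$. After $k$ steps, $ku\le\|y\|\le\sqrt{3kV}$. So the procedure stops within $m=3V/u^2$ steps, and then
$$
|\langle y,v_j\rangle|\ge V\ge u\|y\|/3\qquad(j\in I).
$$

Here $y=\sum c_jv_j$ with integers satisfying $\sum|c_j|\le m$. There are at most $(eu^2)^m$ such coefficient vectors. Fix one, and condition on the vectors in its support. Let $N_c$ count the other indices with $|\langle y,v_j\rangle|\ge u\|y\|/3>0$. This is a sum of independent indicators with total mean at most $3m$, so $\mathbb Ee^{N_c}\le e^{6m}$. Therefore
$$
\mathbb EN(u)\le m+\mathbb E\max_cN_c\le m(8+2\log u).
$$
Multiply by $(2u)^{3/2}$ and sum over $u=2,4,8,\dots$ ∎

Call a real kernel *tame* if $|Y|\le1$, $\mathbb E[Y^2\mid\xi_1]\le1/V$ and $\|Y\|_{\rm op}\le1/V$. Let $\mathbb E_i$ denote the average over $\xi_i$ and $(U_{ij})_j$. Part (a) below is a sampling bound of the kind proved in [4].

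**Lemma 2.** *Take all maxima over $f\in[-1,1]^V$.*

*(a) Every real kernel satisfies*
$$\mathbb E\max_f\frac1V\sum_i|(Yf)_i|\le C\big(V\|Y\|_\square+\sqrt{V\mathbb EY^2}\big).$$

*(b) A tame kernel satisfies*
$$\mathbb E\max_f\mathbb E_i(Yf)_i^2\le C,\qquad \mathbb E\max_f\frac1V\sum_i|(Yf)_i|^{4/3}\le C.$$

*Proof.* The matrix $Y$ is four times the average, over subsets $B$ of the nodes, of its block $B\times B^c$. By convexity it suffices to treat one block. The first bound in (b) concerns the block with $B=\{i\}$. Condition on the patterns outside $B$, so that the rows $Y_{i\cdot}$ of the block are i.i.d.

(a) For independent random functions $v_j$ and a finite measure $\varrho$, symmetrization and contraction [19] give
$$
\mathbb E\sup_{|f|\le1}\sum_j\Big|\int fv_j\,d\varrho\Big|\le
\sup_{|f|\le1}\sum_j\mathbb E\Big|\int fv_j\,d\varrho\Big|
+2\int\Big(\sum_j\mathbb Ev_j^2\Big)^{1/2}d\varrho .
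$$
Apply this to the rows, with counting measure. The last term has mean at most $2V\sqrt{V\mathbb EY^2}$. Replacing $Y$ by $\bar Y$ in the first term costs no more than this. What remains is at most
$$
V\max_f\Big\|\sum_jf_j\bar Y(\cdot,\xi_j)\Big\|_1
=V\sup_{|\psi|\le1}\sum_j\Big|\int\psi\,\bar Y(\cdot,\xi_j)\,dP\Big|.
$$
A second application of the inequality proves (a).

(b) Put $\Gamma^2=\max_f\mathbb E_i(Y_{i\cdot}f)^2$. Then
$$
\Gamma\le1+\sup_{\|\psi\|_2\le1}\sum_j|\langle\psi,\bar Y(\cdot,\xi_j)\rangle|.
$$
The supremum has bounded mean by Lemma 1, and changes by at most $2/\sqrt V$ when one pattern changes. By the bounded-differences inequality, all moments of $\Gamma$ are bounded. This proves the first bound.

The Euclidean norm $|Y_{i\cdot}|$ also has bounded moments. Indeed, given $\xi_i$ alone, the $Y_{ij}^2$ are independent, lie in $[0,1]$, and have total mean at most $1$.

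Apply (3) to the second-moment matrix of a row. It yields $p$ with $\mathbb E_i(Y_{i\cdot}f)^2\le C\Gamma^2\sum p_jf_j^2$. Use the norm $\|f\|^2=\sum(p_j+1/V)f_j^2$, for which the cube has radius at most $\sqrt2$. With $t_i=C(1+\Gamma)(1+|Y_{i\cdot}|)$, the functionals $Y_{i\cdot}/t_i$ satisfy the hypotheses of Lemma 1. Young's inequality
$$
|Y_{i\cdot}f|^{4/3}\le t_i^{12}+|Y_{i\cdot}f/t_i|^{3/2}
$$
completes the proof. ∎

The next lemma compares cavity fields for all configurations at once, including configurations chosen after seeing the patterns.

**Lemma 3.** *Let $(Y^a,Y'^a)$, with $a$ in a fixed finite set, be pairs of kernels that are tame after division by a constant. Suppose*
$$
\epsilon:=V\sum_a\|e^{\mathrm iY^a}-e^{\mathrm iY'^a}\|_\square\to0 .
$$
*Let $\mathcal W$ be a deterministic family of $e^{O(V)}$ functions on $\Omega$ of modulus at most $1$. Then*
$$
\mathbb E\max_{w\in\mathcal W,\,(a_j)}\Big|\mathbb E_i\Big[w(\xi_i)\Big(e^{\mathrm i\sum_jY^{a_j}_{ij}}-e^{\mathrm i\sum_jY'^{a_j}_{ij}}\Big)\Big]\Big|\to0 .
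$$

*Proof.* Let $d^a$ be the average of $e^{\mathrm iY^a}-1$ over $U$, and put $d_j=d^{a_j}(\cdot,\xi_j)$ for $j\ne i$. Define primed quantities likewise. With $\Theta(d)=\int w\prod_j(1+d_j)\,dP$, we must bound $\Theta(d)-\Theta(d')$.

Let $B$ contain each $j$ independently with probability $\delta$. Omitting the factors in $B$ and averaging over $B$ gives $\Theta((1-\delta)d)$. Consequently
$$
|\Theta(d)-\Theta((1-\delta)d)|\le\mathbb E_B\mathbb E_i\Big|\sum_{j\in B}Y^{a_j}_{ij}\Big|
\le\delta\,\mathbb E_i\Big|\sum_jY^{a_j}_{ij}\Big|+C\sqrt\delta .
$$
By Lemma 2(b), the maximum of this error has mean $O(\sqrt\delta)$. The same holds for $d'$.

For $d(t)=td+(1-t)d'$, differentiation gives
$$
\frac{d}{dt}\Theta((1-\delta)d(t))=\frac{1-\delta}{\delta}\,\mathbb E_B\sum_{j\in B}\int\Psi\,(d_j-d_j')\,dP,
\qquad \Psi=w\prod_{l\notin B}(1+d_l(t)).
$$
Fix $B$, $t$ and the patterns outside $B$. Then $\Psi$ ranges over $e^{O(V)}$ functions of modulus at most $1$, and this family is independent of the patterns in $B$. Put
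$$
\zeta_j(\Psi)=V\sum_a\Big|\int\Psi\,(d^a-d'^a)(\cdot,\xi_j)\,dP\Big| .
$$
For fixed $\Psi$, these variables are independent, with mean at most $\epsilon$. Since $e^{\mathrm iY}-1=\mathrm iY+O(Y^2)$, the kernels $d^a,d'^a$ have operator norm $O(1/V)$. Lemma 1, applied to real and imaginary parts, therefore gives $\mathbb E\max_\Psi\sum_{j\in B}\zeta_j^{3/2}\le CV$.

For $M\ge1$, write $\zeta\le\min(\zeta,M)+\zeta^{3/2}/\sqrt M$. An exponential moment and a union bound for the first part give, for every $\lambda>0$,
$$
\mathbb E\max_\Psi\frac1V\sum_{j\in B}\zeta_j\le\frac{C+\epsilon e^{\lambda M}}{\lambda}+\frac C{\sqrt M}.
$$
Let $V\to\infty$, then $\lambda,M\to\infty$, and finally $\delta\to0$. ∎

Now assume (2) and fix a spin system. Write $[u]_M$ for $u$ clipped to $[-M,M]$.

**Step 1: reductions.** By (1), clipping both rules at $K$ preserves (2) and changes the free energies by $o(1)$ in $L^1$.

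Next apply (G1) to $J-J'$, and replace $J$ by $J'$ on every pair involving a discarded pattern. For each $\varphi$, the resulting change in $\varphi(J)$ has cut norm and second moment $o(1/V)$. By Lemma 2(a), the Hamiltonian changes by $o(V)$ in $L^1$, uniformly in $\sigma$. After enlarging $K$, we may thus assume
$$
|J|,|J'|\le K,\qquad \|J-J'\|_{\rm op}\le1/V. \tag{7}
$$

The interpolating network $J^{(i)}$ uses $J$ on pairs inside $\{1,\dots,i\}$ and $J'$ elsewhere. So $J^{(0)}=J'$ and $J^{(V)}=J$.

**Step 2: order parameters.** Fix a large $\Lambda\ge K$. Constants $C$ will not depend on $\Lambda$, and $V$ is always large in terms of $\Lambda$.

Let $R=R_\Lambda$ be the spectral truncation (5) of $\bar J'$, and let $\mathcal E$ be its range. Put $\Lambda_l=2^l\Lambda$ and $n_*=\lceil\log_2V\rceil$. Split $R=\sum_{l=0}^{n_*}R^l$ according to $\Lambda_l<V|\lambda_\mu|\le2\Lambda_l$, and let $\mathcal E_l$ be the range of $R^l$.

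Let $c(s,s')$ be the derivative of $\Phi(\cdot,s,s')$ at zero. The large parts of the local field are
$$
h_l(\sigma)(x,s)=\sum_jR^l(x,\xi_j)\,c(s,\sigma_j),\qquad h=\sum_lh_l .
$$
We regard $h_l(\sigma)$ as a vector in $\mathcal E_l^S$, with the $L^2$ norm. By (5) and Lemma 1,
$$
\mathbb E\sup_{f\in\mathcal E,\,\|f\|\le1}\sum_j|f(\xi_j)|^{3/2}\le CV. \tag{8}
$$

Let $G$ be the same supremum with exponent $1$, divided by $\sqrt V$. It is a supremum of sums of independent $[0,1]$-valued variables, so the self-bounding inequality [19, Ch. 6] gives
$$
\mathbb P(G\ge\mathbb EG+t)\le e^{-t^2/(2\mathbb EG+t)}.
$$
Outside an event of probability $e^{-\sqrt V/C}$ we therefore have $G\le C\sqrt V$, and hence $\|h_l(\sigma)\|\le C_1\Lambda_l$ for all $l$ and $\sigma$. The error terms below are bounded by powers of $V$. The exceptional event thus contributes $o(1)$ to their expectations, and we disregard it.

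For $0\le n\le l\le n_*$, set
$$
T_n=\Lambda_n^{1.9},\qquad r_{ln}=\frac{\Lambda_n}{l+1},\qquad
k_{ln}=\frac{(l+1)VT_n}{\Lambda_l^2\,r_{ln}^2}.
$$
Choose a deterministic $r_{ln}$-net $\mathcal N_{ln}$ of the ball of radius $C_1\Lambda_l$ in $\mathcal E_l^S$. Since $\dim\mathcal E_l\le KV/\Lambda_l^2$, we can arrange that $T_n\log|\mathcal N_{ln}|\le Ck_{ln}r_{ln}^2$. Summing over $l$ and $n$ gives
$$
\sum k_{ln}r_{ln}^2\le CV\Lambda^{-0.1},\qquad
\sum k_{ln}r_{ln}\Lambda_l\le CV,\qquad
\sum k_{ln}\le CV. \tag{9}
$$

Introduce *labels* $y_{ln}\in\mathcal N_{ln}$, grouped into levels $y_n=(y_{ln})_{l\ge n}$. Tie them to the fields by the penalty
$$
\Pi(\sigma,y)=\sum k_{ln}\|y_{ln}-h_l(\sigma)\|^2 .
$$
We sum over level $n$ at temperature $T_n$:
$$
F_0(y)=\log\sum_\sigma e^{-H-\Pi},\qquad
F_{n+1}(y_{>n})=T_n\log\sum_{y_n}e^{F_n/T_n},\qquad F=F_{n_*+1}.
$$
Such nested sums are familiar from replica symmetry breaking and multilevel entropic regularization [20]. Here the temperatures are low enough to preserve the free energy, and high enough that one node hardly moves the labels.

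The associated measure $\nu$ has $\nu(y_n\mid y_{>n})=e^{(F_n-F_{n+1})/T_n}$ and $\nu(\sigma\mid y)=e^{-H-\Pi-F_0}$. By the Gibbs variational principle, it maximizes
$$
\nu(-H-\Pi)+\mathrm{Ent}(\sigma,y)+\sum_n(T_n-T_{n-1})\,\mathrm{Ent}(y_{\ge n}),\qquad T_{-1}=1,
$$
and the maximum is $F$. Here $\mathrm{Ent}$ is Shannon entropy.

For an upper bound on $F$, drop $\Pi$. For a lower bound, draw $\sigma$ from the original Gibbs measure and take each label to be a net point nearest to $h_l(\sigma)$. By (9),
$$
|F-VA|\le CV\Lambda^{-0.1}. \tag{10}
$$
Now start from $\nu$ and replace just one label $y_{ln}$ by the nearest net point. This changes the entropy terms by at most $T_n\log|\mathcal N_{ln}|$. Maximality therefore implies
$$
\nu\big(\|y_{ln}-h_l\|^2\big)\le Cr_{ln}^2,\qquad
\nu\big(\|\hat y_n-h\|^2\big)\le C\Lambda_n^2, \tag{11}
$$
where $\hat y_n=\sum_{l\ge n}y_{ln}$ and $\hat y_{n_*+1}=0$. The second bound follows from the first by orthogonality. These estimates hold for every interpolating network, also with one node removed.

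**Step 3: adding one node.** Fix $i$. Let $\nu$ and $\nu'$ be the measures for $J^{(i)}$ and $J^{(i-1)}$, with values $F^{(i)}$ and $F^{(i-1)}$. Removing node $i$ from either network gives the same system. Denote its measure by $\nu_0$, its fields by $h_l^0$ and $h^0$, and its nested sums by $F_n^0$. All of these are independent of $\xi_i$ and $(U_{ij})_j$.

Adding node $i$ with spin $s$ changes $h_l^0$ by $\delta_l(x,s')=R^l(x,\xi_i)c(s',s)$. It changes the penalty by
$$
\sum k_{ln}\|\delta_l\|^2-2\sum k_{ln}\langle y_{ln}-h_l^0,\delta_l\rangle
=:\varpi(\xi_i,s)-f(\xi_i,s).
$$
The function $\varpi$ is deterministic, and is bounded by $C$ because of (5) and (9). The function $f$ belongs to $\mathcal E^S$ and satisfies
$$
\|f\|\le \frac CV\sum k_{ln}\Lambda_l\|y_{ln}-h_l^0\| .
$$
Hence $\nu_0(\|f\|^2)\le C$, by (9) and (11).

Put $Y(s,s')=\Phi(J,s,s')-c(s,s')R$, and define $Y'$ from $J'$ in the same way. By (5), (7) and Taylor's formula, the kernels $Y/(C\Lambda)$, $Y'/(C\Lambda)$ and $(Y-Y')/C$ are tame. Define
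$$
v_n(s)=\sum_{j<i}Y_{ij}(s,\sigma_j)+\sum_{j>i}Y'_{ij}(s,\sigma_j)+(h^0-\hat y_n+f-\varpi)(\xi_i,s).
$$
Summing over the new spin multiplies the Boltzmann weight by $e^D$, where, for any $n$,
$$
D=\log\sum_se^{b(\xi_i,s)+\hat y_n(\xi_i,s)+v_n(s)} .
$$
Let $\ell_n$ be the same expression without $v_n$. It depends only on $\xi_i$ and $y_n$. Primed quantities use $Y'$ for all $j$. Then
$$
|D-\ell_n|\le\Delta_n:=\max_s|v_n(s)|,\qquad |D-D'|\le\Delta:=\max_s|v_0(s)-v_0'(s)|.
$$

For $\nu$, the nodes $1,\dots,i$ are exchangeable; for $\nu'$, so are $i,\dots,V$. Averaging over these nodes and using Lemma 2(b) gives
$$
\mathbb E\nu(\Delta^{4/3})\le\frac{CV}{i},\qquad
\mathbb E\nu'(\Delta^{4/3})\le\frac{CV}{V-i+1}. \tag{12}
$$

Fix $\eta>0$, and assume until Step 6 that $\eta V\le i\le(1-\eta)V$. We claim that
$$
\mathbb E\nu_0(\Delta_n^{4/3})+\mathbb E\nu(\Delta_n^{4/3})\le C_\eta\Lambda_n^{4/3}, \tag{13}
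$$
and likewise with primes.

For $\nu_0$, this follows from independence, the first bound of Lemma 2(b), and (11). For $\nu$, replace $h_l^0$ by $h_l$ throughout $v_n$, including inside $f$. By (5) and (9), this changes $v_n$ by at most $C$. The resulting function $h-\hat y_n+f$ no longer singles out node $i$, and its squared norm has $\nu$-mean at most $C\Lambda_n^2$. Averaging over exchangeable nodes, with (8) and the second bound of Lemma 2(b), proves (13).

**Step 4: stability of the labels.** Let $X_n=F_n-F_n^0$. Applying Jensen's inequality successively at each level gives
$$
\nu_0(D\mid y_{\ge n})\le X_n\le\nu(D\mid y_{\ge n}). \tag{14}
$$
The law of $y_{\ge n}$ under $\nu$ has density $\exp\sum_{k\ge n}(X_k-X_{k+1})/T_k$ with respect to its law under $\nu_0$.

Let $\mathcal A_n$ be the event that $|X_k-X_{k+1}|\le\Lambda_k^{1.8}$ for all $k\ge n$. On this event the density is $1+O(\Lambda^{-0.1})$, and in particular lies in $[1/2,2]$. Subtracting $\ell_{n+1}$ in (14) gives
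$$
X_n-X_{n+1}\le\nu(\Delta_{n+1}\mid y_{\ge n})+\nu_0(\Delta_{n+1}\mid y_{>n}).
$$
By Markov's inequality and the density bound on $\mathcal A_{n+1}$,
$$
\nu\big(\mathcal A_{n+1}\cap\{X_n-X_{n+1}>\Lambda_n^{1.8}\}\big)\le C\Lambda_n^{-2.4}\,(\nu+\nu_0)(\Delta_{n+1}^{4/3}).
$$
The $\nu_0$-probability of this event is at most twice as large, since the density there is at least $1/2$. The opposite deviation is bounded by exchanging $\nu$ and $\nu_0$.

Sum over $n$ using (13), and repeat the argument for $\nu'$. On $\mathcal A=\mathcal A_0\cap\mathcal A_0'$, the three label distributions agree up to factors $1+O(\Lambda^{-0.1})$. Since $\nu(\mathcal A^c)\le\nu(\mathcal A_0^c)+2\nu_0((\mathcal A_0')^c)$, and symmetrically for $\nu'$, we obtain
$$
\mathbb E\,(\nu_0+\nu+\nu')(\mathcal A^c)\le C_\eta\Lambda^{-16/15}. \tag{15}
$$

**Step 5: comparison at fixed labels.** Put $Q=X_0-\ell_0$ and $Q'=X_0'-\ell_0$. Jensen's inequality, now between the two full systems, gives
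$$
\nu'(Q-Q')\le F^{(i)}-F^{(i-1)}\le\nu(Q-Q'),\qquad
-\nu'(\Delta\mid y)\le Q-Q'\le\nu(\Delta\mid y). \tag{16}
$$
By (12)–(14), (16) and the density bounds on $\mathcal A$,
$$
\mathbb E\nu_0\big(\mathbf 1_{\mathcal A}|Q-Q'|^{4/3}\big)\le C_\eta,\qquad
\mathbb E\nu_0\big(\mathbf 1_{\mathcal A}(|Q|+|Q'|)^{4/3}\big)\le C_\eta\Lambda^{4/3}. \tag{17}
$$

Let $M_1=\Lambda^{21/20}$, and set $Q_M=\log\nu_0(e^{[D-\ell_0]_M}\mid y)$, with $Q'_M$ defined likewise. Write $o_\Lambda(1)$ for errors that vanish as $\Lambda\to\infty$ at fixed $\eta$. We make four successive replacements, measuring errors in $L^1$.

- Replace $F^{(i)}-F^{(i-1)}$ by $\nu_0(\mathbf 1_{\mathcal A}(Q-Q'))$. In (16), the complement of $\mathcal A$ costs at most $(\nu+\nu')(\mathbf 1_{\mathcal A^c}\Delta)$. This is $o_\Lambda(1)$ by Hölder's inequality, (12) and (15). The change of measure on $\mathcal A$ costs $o_\Lambda(1)$ by (17).
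- Clip $Q$ and $Q'$ at $M_1$. Their difference changes by at most $|Q-Q'|$, and only where $|Q|+|Q'|>M_1$. By Hölder's inequality and (17), this costs $o_\Lambda(1)$.
- Replace $Q,Q'$ by $Q_M,Q_M'$. Since $e^{[D-\ell_0]_M-Q_M}\le1$ where $D-\ell_0\le-M$, Jensen's inequality gives
$$|Q-Q_M|\le\nu((\Delta_0-M)_+\mid y)+\nu_0((\Delta_0-M)_+\mid y).$$
By (13), this costs $C_\eta\Lambda^{4/3}M^{-1/3}$.
- Remove $\mathbf 1_{\mathcal A}$. By (15), this costs $C_\eta M_1\Lambda^{-16/15}=C_\eta\Lambda^{-1/60}$.

Thus $\Xi_i:=\nu_0([Q_M]_{M_1}-[Q_M']_{M_1})$ satisfies
$$
\mathbb E\big|F^{(i)}-F^{(i-1)}-\Xi_i\big|\le o_\Lambda(1)+C_\eta\Lambda^{4/3}M^{-1/3}. \tag{18}
$$

We claim that, for fixed $\Lambda$ and $M$,
$$
\mathbb E\,|\mathbb E_i\Xi_i|\to0\qquad\text{uniformly in }i. \tag{19}
$$
Following the polynomial approximation method of [7], approximate $u\mapsto[\log u]_{M_1}$ uniformly by polynomials on $[e^{-M},e^M]$. The $m$-th power of $e^{Q_M}$ is an average over $m$ replicas $\sigma^1,\dots,\sigma^m$ drawn from $\nu_0(\cdot\mid y)$. The integrand is a bounded continuous function of
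$$
\mathbf v=\big(\pi_y(\xi_i,s),\,v_0(s;\sigma^1),\dots,v_0(s;\sigma^m)\big)_{s\in S},
$$
where $\pi_y(x,\cdot)$ is the probability vector proportional to $e^{b(x,\cdot)+\hat y_0(x,\cdot)}$.

By (13), $\mathbf v$ and $\mathbf v'$ are tight. On any compact set, a bounded continuous function is uniformly approximated by trigonometric polynomials with the same global bound. It therefore suffices to show, for each fixed $t$, that $\mathbb E_i(e^{\mathrm it\cdot\mathbf v}-e^{\mathrm it\cdot\mathbf v'})\to0$ in mean.

This expression has the form treated in Lemma 3. The index $a_j$ records $(\sigma_j^1,\dots,\sigma_j^m)$ and whether $j<i$. For $j>i$ the two kernels coincide. For $j<i$ they are $\varphi(J)-\varphi'(0)R$ and $\varphi(J')-\varphi'(0)R$, with $\varphi$ in a finite subset of $\mathcal T$. Both are tame up to a constant depending on $\Lambda$ and $t$. The cut-norm hypothesis follows from (2), applied to $\cos\varphi-1$ and $\sin\varphi$, together with (G2) and
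$$
\|e^{-\mathrm i\varphi'(0)R}\|_*\le e^{|\varphi'(0)|K/\Lambda}.
$$

The remaining factor $w(\xi_i)$ is common to both terms. It is determined by $y$ and by a function in $\mathcal E$ whose norm is tight. There are $e^{O(V)}$ values of $y$, and $\dim\mathcal E\le V$. After an arbitrarily small error in mean, a net therefore places $w$ in a deterministic family of size $e^{O(V)}$. Lemma 3 proves (19).

**Step 6: the sum rule.** Let $\chi=\tanh(A(J)-A(J'))$. Let $\chi_i$ be the same quantity with node $i$ removed from both networks, still normalizing by $V$. The field $b$ at node $i$ cancels in the difference, so
$$
\mathbb E|\chi-\chi_i|\le\frac CV\,\mathbb E\sum_j(|J_{ij}|+|J'_{ij}|)\le\frac C{\sqrt V}.
$$
Since $|\Xi_i|\le2M_1$ and $\chi_i$ does not involve node $i$, (19) gives $\mathbb E[\chi\,\Xi_i]\to0$.

By (12) and (16), the indices outside $[\eta V,(1-\eta)V]$ contribute at most $C\eta^{1/4}V$ to $\sum_i\mathbb E|F^{(i)}-F^{(i-1)}|$. Summing over $i$ and using (10) and (18), we obtain
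$$
\limsup_{V\to\infty}\mathbb E\big[\chi\,(A(J)-A(J'))\big]
\le C\eta^{1/4}+o_\Lambda(1)+C_\eta\Lambda^{4/3}M^{-1/3}.
$$
Let $M\to\infty$, then $\Lambda\to\infty$, then $\eta\to0$. Since $|u|\le\epsilon+u\tanh u/\tanh\epsilon$ for every $\epsilon>0$, it follows that $\mathbb E|A(J)-A(J')|\to0$. This proves Theorem 1. ∎

The argument is a comparison: it does not evaluate the free energy of a general Hebbian normal form, and it gives no useful rate of convergence.

---

[1] E. Agliari and A. Barra, *A Hebbian approach to complex network generation*, arXiv:1009.1343.

[2] G. Caldarelli, A. Capocci, P. De Los Rios and M. A. Muñoz, Phys. Rev. Lett. **89**, 258702 (2002); M. Boguñá and R. Pastor-Satorras, Phys. Rev. E **68**, 036112 (2003).

[3] C. Borgs, J. Chayes, L. Lovász, V. T. Sós and K. Vesztergombi, Ann. Math. **176**, 151 (2012).

[4] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, J. Comput. Syst. Sci. **67**, 212 (2003); M. Rudelson and R. Vershynin, J. ACM **54**, 21 (2007).

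[5] P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Stat. **42**, 215 (2006); S. Chatterjee, arXiv:math/0508213.

[6] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017).

[7] A. Montanari and B. Saeed, arXiv:2202.08832.

[8] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, arXiv:2607.10102; A. Montanari and M. Ren, arXiv:2608.06500.

[9] K. Bangachev and G. Bresler, arXiv:2408.00995.

[10] H. Sompolinsky, Phys. Rev. A **34**, 2571 (1986).

[11] X. Cheng and A. Singer, Random Matrices Theory Appl. **2**, 1350010 (2013).

[12] B. Bollobás, S. Janson and O. Riordan, J. Stat. Phys. **140**, 289 (2010).

[13] G. Pisier, Bull. Amer. Math. Soc. **49**, 237 (2012).

[14] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); M. Talagrand, Ann. Math. **163**, 221 (2006).

[15] L. Lovász, IEEE Trans. Inf. Theory **25**, 1 (1979).

[16] D. Conlon and Y. Zhao, Discrete Analysis 2017:6.

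[17] M. Brennan, G. Bresler and D. Nagaraj, Probab. Theory Relat. Fields **178**, 1215 (2020).

[18] A. Novikoff, *On convergence proofs on perceptrons* (1962); N. Littlestone and M. Warmuth, *Relating data compression and learnability* (1986).

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[20] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); A. R. Asadi and E. Abbe, J. Mach. Learn. Res. **21**, no. 139 (2020).
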